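\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rx}{\mathsf{x}}
\newcommand{\ry}{\mathsf{y}}
\newcommand{\rz}{\mathsf{z}}
\newcommand{\rd}{\mathsf{d}}
\newcommand{\rj}{\mathsf{j}}
\newcommand{\rM}{\mathsf{M}}
\newcommand{\ru}{\mathsf{u}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\rw}{\mathsf{w}}
\newcommand{\rc}{\mathsf{c}}
\newcommand{\rg}{\mathsf{g}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Short Proof of the Error Bounds for Extremum-Encoded\\ Time-Delay Estimation in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

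\begin{document}
\maketitle

\begin{abstract}
In extremum encoding, a sensor reports only the position of the largest of its $2^k$ samples, and a second sensor uses this position to estimate a time-delay. For white Gaussian observations with correlation $\rho$, Weiss, Kochman and Wornell stated upper and lower bounds on the error probability with the common exponent $\rho^2/(2-\rho^2)$. We give a short proof, based on one auxiliary sample and Jensen's inequality, that needs no estimate of the lower tail of the maximum. It yields the upper bound for all $0<\rho\le1$ and every $k$, with no asymptotic correction, and the asymptotic lower bound, with its stated constant, for all $0<\rho<1$. The lower bound was also stated for $\rho=1$. We show that it is false there: for a fixed delay spread, the noiseless exponent is $2$ rather than $1$.
\end{abstract}

\section{Introduction}

Time-delay estimation (TDE) underlies many methods for ranging and localization \cite{carter}. Its classical solution cross-correlates two recordings, which must therefore be available in one place. When the sensors are connected by a low-rate link, one of them has to summarize its recording in a few bits, and the question becomes how fast the error probability decreases with the number of bits.

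Building on work on distributed inference of Gaussian correlations \cite{hadar,kochman}, Weiss, Kochman and Wornell \cite{wkw} proposed to send the index of the largest sample. Their main theorem bounds the resulting error probability from both sides. The approach has since been developed in a journal paper \cite{journal}, and adapted to complex signals \cite{complex} and to detection \cite{lancho,detection}.

The proofs in \cite{wkw,complex} rest on concentration of the maximum. They bound its lower tail, tune a threshold below its typical value, and split the error probability at that threshold. A separate lemma deals with truncated Gaussian variables. In this work, we replace these steps by a symmetry argument: a fresh sample exceeds $N$ given ones with probability $1/(N+1)$.

\subsection{Contributions}

Our contributions are the following.
\begin{itemize}
\item \emph{A short proof of \cite[Theorem~1]{wkw}}: We obtain the upper bound for $0<\rho\le1$, in a stronger nonasymptotic form, and the lower bound for $0<\rho<1$. Both keep their original prefactors and hold uniformly in the delay spread. No result of \cite{wkw} is used.
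\item \emph{A correction in the noiseless case}: The only remaining assertion of that theorem is the lower bound at $\rho=1$. We disprove it by finding the exact asymptotic error probability for every fixed delay spread.
\end{itemize}
Section~\ref{sec:comparison} identifies the ideas that are taken from earlier work.

\section{Problem Formulation}

We use the normalized model of \cite{wkw}. The encoder observes $\rx[n]$, and the decoder observes
\begin{equation}
\ry[n]=\rho\,\rx[n-\rd]+\bar\rho\,\rz[n],\qquad n\in\mathbb{Z},
\end{equation}
where
\begin{itemize}
\item all the variables $\rx[n]$ and $\rz[n]$ are independent and $\cN(0,1)$;
\item $\rho\in(0,1]$ and $\bar\rho\triangleq\sqrt{1-\rho^2}$; and
\item the delay $\rd$ is independent of both processes and uniform on $\cD\triangleq\{-d_m,\dots,d_m\}$, for an integer $d_m\ge1$.
\end{itemize}
The decoder must recover $\rd$ from its own observations and a message of $k\ge1$ bits.

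We write $\phi$ for the standard normal density, $Q(t)\triangleq\int_t^\infty\phi(s)\,\mathrm{d}s$, and $\log$ for the natural logarithm. Two textbook facts about $Q$ are needed, namely its asymptotic form \cite{gordon} and Craig's formula \cite{craig}:\footnote{To verify \eqref{eq:craig}, write a standard normal variable in polar form as $\mathsf{R}\sin\theta$, with $\mathsf{R}$ independent of $\theta$ and $\PP(\mathsf{R}>r)=e^{-r^2/2}$. Then compute $\PP(|\mathsf{R}\sin\theta|>t)$ by conditioning on $\theta$.}
\begin{align}
Q(t)&=\frac{\phi(t)}{t}\,(1+o(1)), && t\to\infty,\label{eq:mills}\\
2Q(t)&=\EE\left[e^{-t^2/(2\sin^2\theta)}\right], && t\ge0,\quad\theta\text{ uniform on }(0,2\pi).\label{eq:craig}
\end{align}

\section{The Compression-Estimation Scheme}

The scheme of \cite{wkw} has two steps. Ties have probability zero in both, and are ignored.

\textbf{Extremum Encoding:} Let $N\triangleq2^k$ and $\cB\triangleq\{0,\dots,N-1\}$. The message is the index
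\begin{equation}
\rj\triangleq\arg\max_{n\in\cB}\rx[n].
\end{equation}
The maximal value, $\rM\triangleq\rx[\rj]$, is not sent.

\textbf{Maximum-Index-Based Estimation:} The decoder outputs
\begin{equation}
\widehat{\rd}\triangleq\arg\max_{\ell\in\cD}\ry[\rj+\ell].
\end{equation}
This is the maximum-index-based estimator (MIE). Its error probability is $\epsilon\triangleq\PP(\widehat{\rd}\ne\rd)$.

\section{Performance Analysis of the MIE}

Put $\alpha\triangleq\rho^2/(2-\rho^2)\in(0,1]$, and note that $\alpha=1$ only for $\rho=1$. In this notation, the two bounds of \cite[Theorem~1]{wkw}, each asserted there up to a factor $1+o(1)$, are
\begin{equation}
\bar\epsilon(k,\rho,d_m)\triangleq2d_m\,2^{-\alpha k},\qquad
\underline{\epsilon}(k,\rho)\triangleq\frac{2^{-\alpha k}}{\sqrt{4\pi\alpha k\log2}}.
\end{equation}

\begin{theorem}[Error probability bounds]\label{thm:main}
For every $\rho\in(0,1]$ and all $k,d_m\ge1$,
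\begin{equation}\label{eq:upper}
\epsilon\le2d_m\,(2^k+1)^{-\alpha}<\bar\epsilon(k,\rho,d_m).
\end{equation}
For every fixed $\rho\in(0,1)$, as $k\to\infty$,
\begin{equation}\label{eq:lower}
\epsilon\ge\underline{\epsilon}(k,\rho)\,(1+o(1)),
\end{equation}
with an $o(1)$ term that does not depend on $d_m$.
\end{theorem}

The two consequences drawn in \cite{wkw} follow, the first from \eqref{eq:upper} and the second by taking logarithms in \eqref{eq:upper} and \eqref{eq:lower}.

\begin{corollary}[Consistency]
If $\rho\in(0,1]$ is fixed and $d_m=o(2^{\alpha k})$, then $\epsilon\to0$ as $k\to\infty$.
\end{corollary}

\begin{corollary}[Error exponent]
If $\rho\in(0,1)$ is fixed and $\log d_m=o(k)$, then $-\frac1k\log_2\epsilon\to\alpha$ as $k\to\infty$.
\end{corollary}

The restriction $\rho<1$ cannot be removed, as the next result shows.

\begin{proposition}[Noiseless case]\label{prop:noiseless}
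If $\rho=1$ and $d_m$ is fixed, then, as $k\to\infty$,
\begin{equation}\label{eq:noiseless}
\epsilon=\tfrac43\,d_m(d_m+1)\,2^{-2k}\,(1+o(1)).
\end{equation}
Hence $\epsilon/\underline{\epsilon}(k,1)\to0$, and both the lower bound of \cite[Theorem~1]{wkw} and \cite[Corollary~2]{wkw} fail at $\rho=1$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:main}}

Draw one more sample $\ru\sim\cN(0,1)$, independently of everything else. Each of $\ru,\rx[0],\dots,\rx[N-1]$ is equally likely to be the largest, so
\begin{equation}\label{eq:symmetry}
\EE[Q(\rM)]=\PP(\ru>\rM)=\frac1{N+1}.
\end{equation}
Let $q\triangleq\EE[Q(\sqrt\alpha\,\rM)]$. The first lemma below ties the error probability to $q$, and the second ties $q$ to \eqref{eq:symmetry}.

\begin{lemma}\label{lem:pair}
For distinct $\ell,d\in\cD$,
\[
q-\frac1{N+1}\le\PP\big(\ry[\rj+\ell]>\ry[\rj+d]\;\big|\;\rd=d\big)\le q.
\]
\end{lemma}

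\begin{lemma}\label{lem:power}
For all $t\in\mathbb{R}$ and $\alpha\in(0,1]$, we have $Q(\sqrt\alpha\,t)\le Q(t)^\alpha$.
\end{lemma}

\noindent\emph{Proof of Lemma \ref{lem:pair}:}
Fix $\rd=d$. The event in question is $\{\rho\rc+\rw>\rho\rM\}$, where
\[
\rc\triangleq\rx[\rj+\ell-d],\qquad\rw\triangleq\bar\rho\,(\rz[\rj+\ell]-\rz[\rj+d]).
\]
Since $\rj$ depends only on $\rx$, the noise $\rw$ is $\cN(0,2\bar\rho^2)$ and independent of $(\rx,\ru)$. Define
\[
\rv\triangleq
\begin{cases}
\ru,&\text{if }\rj+\ell-d\in\cB\text{ and }\ru>\rM,\\
\rc,&\text{otherwise.}
\end{cases}
\]
Given $(\rj,\rM)$, the variable $\rv$ is standard normal:
\begin{itemize}
\item If $\rj+\ell-d\notin\cB$, then $\rv=\rc$ is a sample independent of the encoder's block.
\item If $\rj+\ell-d\in\cB$, then the conditioning constrains $\rc$ only to lie below $\rM$, where it has density $\phi/(1-Q(\rM))$. It is kept with probability $1-Q(\rM)$, independently of its value. Thus $\rc$ contributes the density $\phi$ below $\rM$, and $\ru$ contributes the density $\phi$ above $\rM$.
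\end{itemize}
Consequently $\rho\rv+\rw$ is $\cN(0,2-\rho^2)$ and independent of $\rM$, so that $\PP(\rho\rv+\rw>\rho\rM)=q$. Both inequalities follow, because $\rv\ge\rc$ always, and $\PP(\rv\ne\rc)\le1/(N+1)$ by \eqref{eq:symmetry}.
\done

\noindent\emph{Proof of Lemma \ref{lem:power}:}
For $t<0$, monotonicity gives $Q(\sqrt\alpha\,t)\le Q(t)\le Q(t)^\alpha$. For $t\ge0$, let $\rg\triangleq e^{-t^2/(2\sin^2\theta)}$. By \eqref{eq:craig} and Jensen's inequality,
$2Q(\sqrt\alpha\,t)=\EE[\rg^\alpha]\le(\EE[\rg])^\alpha=(2Q(t))^\alpha\le2Q(t)^\alpha$.
\done

\noindent\emph{Proof of Theorem \ref{thm:main}:}
Given $\rd=d$, the error event is the union of the $2d_m$ events in Lemma~\ref{lem:pair}. Therefore
\begin{equation}\label{eq:sandwich}
q-\frac1{N+1}\le\epsilon\le2d_m\,q.
\end{equation}
For the upper bound, Lemma~\ref{lem:power}, Jensen's inequality and \eqref{eq:symmetry} give, in this order,
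\begin{equation}\label{eq:jensen}
q\le\EE[Q(\rM)^\alpha]\le\big(\EE[Q(\rM)]\big)^\alpha=(N+1)^{-\alpha},
\end{equation}
which proves \eqref{eq:upper}.

For the lower bound, let $\tau\triangleq\sqrt{2\log N}$. By the monotonicity of $Q$ and the union bound,
\begin{equation}
q\ge\PP(\rM\le\tau)\,Q(\sqrt\alpha\,\tau)\ge\big(1-NQ(\tau)\big)\,Q(\sqrt\alpha\,\tau).
\end{equation}
By \eqref{eq:mills}, we have $NQ(\tau)\to0$ and $Q(\sqrt\alpha\,\tau)=\underline{\epsilon}(k,\rho)(1+o(1))$. Finally, $1/(N+1)=o(\underline{\epsilon}(k,\rho))$ because $\alpha<1$, so \eqref{eq:sandwich} gives \eqref{eq:lower}. None of these quantities involves $d_m$.
\done

\subsection{Proof of Proposition \ref{prop:noiseless}}

For $\rho=1$ we have $\ry[\rj+\ell]=\rx[\rj+\ell-\rd]$. Let $\rr\le2d_m$ be the number of lags $\ell\in\cD$ with $\rj+\ell-\rd\notin\cB$. An error occurs exactly when one of these $\rr$ outside samples exceeds $\rM$. By symmetry, $\rj$ is uniform on $\cB$ and independent of $\rM$. Given $(\rd,\rj)$, the error probability is therefore the chance that the largest of $N+\rr$ iid samples is among $\rr$ specified ones. Hence
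\[
\epsilon=\EE\left[\frac{\rr}{N+\rr}\right]=\frac{\EE[\rr]}{N}\,(1+o(1)).
\]
For $N\ge2d_m$, a shift by $\ell-d$ moves exactly $|\ell-d|$ of the $N$ indices out of $\cB$, so
\[
\EE[\rr]=\frac1{2d_m+1}\sum_{\ell,d\in\cD}\frac{|\ell-d|}{N}=\frac{4d_m(d_m+1)}{3N}.
\]
Together, these give \eqref{eq:noiseless}.
\done

\section{Comparison with Earlier Proofs}\label{sec:comparison}

The closest argument is that of \cite{wkw}.\footnote{Equation numbers refer to its arXiv version. Our comparison covers the proofs in \cite{wkw,complex}. We have not examined the proofs in \cite{journal}, and claim no priority over that paper for Proposition~\ref{prop:noiseless}.} From it we take the idea of comparing a wrong lag with an untruncated Gaussian, and the level $\sqrt{2\log N}$ in the lower bound. In particular, \eqref{eq:sandwich} is the averaged form of \cite[Eqs.~(35), (49)]{wkw}. That paper also observes that edge samples cause errors at $\rho=1$. The proof above is simpler in three respects.
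\begin{itemize}
\item \emph{Truncation}: One coupling gives both sides of \eqref{eq:sandwich}. It replaces a domination argument for one side and the integral estimate of \cite[Lemma~2]{wkw} for the other.
\item \emph{Upper bound}: The single line \eqref{eq:jensen} replaces the lower-tail estimate of \cite[Lemma~1]{wkw}, the threshold $\tau_*=\sqrt{2(k-\sqrt k)\log2}$, and the split at $\tau_*$.
\item \emph{Lower bound}: The cost of truncation is bounded by the exact probability \eqref{eq:symmetry}, so $\rM$ need not be confined to a two-sided interval.
\end{itemize}
The second change also closes a gap. The step from Eq.~(38) to Eq.~(39) in \cite{wkw} treats $Q(\sqrt\alpha\,\tau_*)/Q(\sqrt\alpha\,\tau)$ as $1+o(1)$, whereas by \eqref{eq:mills} this ratio is asymptotic to $2^{\alpha\sqrt k}$. That step preserves the exponent, but not the stated prefactor. The complex-valued analysis in \cite{complex} uses the same kind of split, and its bounds carry an $o(k)$ term in the exponent.

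The individual tools are classical. Identity \eqref{eq:symmetry} is a basic fact about order statistics \cite{david}, and $\rv$ comes from the usual maximal coupling \cite{lindvall} of a distribution with its truncation. The conditional laws of the samples inside and outside the block also appear in \cite{lancho}, where they lead to an exact integral for a misdetection probability. Lemma~\ref{lem:power} is a consequence of the known log-convexity of $\gamma\mapsto Q(\sqrt\gamma)$; see, e.g., \cite[Sec.~VI]{loyka}. What we add is their combination, in which \eqref{eq:symmetry} controls both the truncation and the upper bound.

\section{Concluding Remarks}

In the white Gaussian model, the analysis of the MIE needs only two facts about the distribution of the maximum: $\EE[Q(\rM)]=1/(N+1)$ and $\PP(\rM>\tau)\le NQ(\tau)$. The resulting upper bound holds at every message length. For example, any $k\ge\alpha^{-1}\log_2(2d_m/\delta)$ guarantees $\epsilon\le\delta$, for $\delta\in(0,1)$. For a fixed delay spread, the exponent $\alpha$ is exact whenever noise is present. Without noise, an error also requires the maximum to fall near an edge of the block, and this contributes the second factor of order $1/N$ in \eqref{eq:noiseless}.

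\end{document}
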